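\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\lmin{\underline{\lambda}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf Selection Consistency of Bayesian Synthetic Control: A Short Geometric Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the weights of a synthetic control to the simplex leaves spike-and-slab variable selection without a closed-form marginal likelihood. Xu and Zhou nevertheless obtained a high-dimensional selection consistency theorem, through a detailed study of constrained least-squares estimators. We give a short, self-contained proof that involves no estimator. In the space of fitted values, each model is a simplex and the prior is a multiple of Lebesgue measure on it. A single distance bound then shows both that the true model has a large marginal likelihood and that its rivals of equal or smaller size fit poorly. The argument weakens the signal condition, removes a restriction on the true model size and gives explicit rates. We also show that the eigenvalue assumption of the original theorem must be read in the way its proof uses it, since the printed form is insufficient when the true model exceeds half of the maximum model size.
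\end{abstract}

\noindent{\it Keywords:} convex hull; marginal likelihood; simplex constraint; spike-and-slab prior; strong selection consistency.

\section{Introduction}

\subsection{Background on Selection under the Simplex Constraint}

A synthetic control approximates the pre-treatment outcomes of a treated unit by a convex combination of the outcomes of untreated units \citep{abadie}. With $M$ periods and $N$ control units, this is a linear regression whose coefficients are non-negative and sum to one. When $N$ is large, one must also decide which units to use. A Bayesian procedure for this task has \emph{strong selection consistency} if the posterior probability of the correct set of units tends to one.

For unconstrained regression, high-dimensional results of this kind were obtained by \citet{castillo} and \citet{yang}, among others. The latter work uses a conjugate prior, under which the posterior probability of a model is an explicit function of its least-squares fit. \citet{xuzhou}, henceforth XZ, treated the constrained problem. Their main theoretical result, Theorem~2 of that paper, gives strong selection consistency for the hard-constraint version ($\tau=0$) of their BVS-SS model. More recently, \citet{lee} proved consistency for a different prior on the faces of the simplex, assuming that the true mean is separated from the faces that omit a true unit. Their theorem takes the true weights to be bounded away from zero and all normalized Gram matrices to have positive definite limits. It gives no rate and does not cover $N>M$. The only proof of the high-dimensional theorem known to us is that of XZ.

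That proof reduces the constrained problem to the unconstrained one. It decomposes the residual sum of squares using two least-squares estimators, locates the constrained estimator inside the simplex by a sup-norm bound, and applies Gaussian concentration to a ball around it. Each underfitted model is then compared with the true model by way of their union. These steps take an auxiliary theorem, six lemmas and five propositions.

\subsection{Overview of this Work}

We work with the fitted vector in place of the coefficient vector, so that a model is the convex hull of its columns. Three observations replace most of the earlier analysis.

First, the factor by which XZ reweight the prior probability of a model is the volume of this convex hull. It cancels the density of the uniform prior, after which no matrix calculation remains.

Second, the facets of the true simplex are themselves rival models. The bound that keeps rivals away from the true mean therefore also places a ball around the true mean inside the true simplex. This ball is not random, and its symmetry removes the noise from the integral over it.

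Third, wrong models can be sorted by size alone. Those larger than the true model lose because of the prior penalty, whether or not they contain it. The others lose because of their distance from the true mean.

We keep the outer plan of XZ, which is to bound every marginal likelihood from above, bound that of the true model from below using an inscribed ball, and integrate out the precision. The tools are classical. The symmetry argument is the usual proof of the lower bound for the Gaussian measure of a shifted ball \citep[see][]{kuelbs}. \citet{castillo} likewise use symmetry about the true parameter to bound a marginal likelihood, and use the prior to dispose of large models. The projection bound on the noise is standard for penalized least squares \citep{birge}. Our distance bound is a quantitative relative of the separation condition assumed by \citet{lee}.

Section~\ref{sec:model} describes the model and rewrites its posterior. Section~\ref{sec:theory} states the results and compares the assumptions with those of XZ, and Section~\ref{sec:conclusion} concludes. The Appendix contains complete proofs, which invoke no result from the works above.

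\section{The Simplex-constrained Model}\label{sec:model}

\subsection{Model and Prior}

Let $X\in\bbR^{M\times N}$ have columns $X_1,\dots,X_N$, where $N\ge2$. For an integer $L$, the model space is $\bbS_L=\{\gamma\subset\{1,\dots,N\}\colon 1\le|\gamma|\le L\}$. Write $X_\gamma$ for the submatrix with columns in $\gamma$, and suppose that $G_\gamma=X_\gamma^\top X_\gamma$ is invertible for every $\gamma\in\bbS_L$, as is needed to define the prior. The specification of XZ is
\begin{align}
 y\mid\gamma,\mu_\gamma,\phi&\sim \mathcal N(X_\gamma\mu_\gamma,\phi^{-1}I),\notag\\
 \mu_\gamma\mid\gamma&\sim\text{uniform on }\Delta^{|\gamma|-1}=\{u\in[0,1]^{|\gamma|}\colon \mathsf 1^\top u=1\},\notag\\
 p(\gamma)&\propto\frac{\{\mathsf 1^\top G_\gamma^{-1}\mathsf 1\,\det G_\gamma\}^{1/2}}{\Gamma(|\gamma|)}\;\theta^{|\gamma|}(1-\theta)^{N-|\gamma|},\qquad\gamma\in\bbS_L,\label{eq:prior-gamma}\\
 p(\phi\mid\gamma)&\propto\phi^{(\kappa_1+|\gamma|-1)/2-1}e^{-\phi\kappa_2/2}.\label{eq:prior-phi}
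\end{align}
The constant omitted from \eqref{eq:prior-phi} is the same for all $\gamma$. This is how XZ form the posterior in their Proposition~S1, and it accommodates the improper choice $\kappa_2=0$, which they allow.

\subsection{Posterior Distribution in the Space of Fitted Values}

Let $K_\gamma$ be the convex hull of $\{X_j\colon j\in\gamma\}$, a simplex of dimension $|\gamma|-1$ in $\bbR^M$. Volumes and integrals on $K_\gamma$ refer to Lebesgue measure of that dimension, which is a unit point mass if $|\gamma|=1$. Norms and distances are Euclidean. We ignore the null event that $y$ lies in some $K_\gamma$, and we set
\[
 \nu=\frac{M+\kappa_1}{2},\qquad \rho=\frac{\sqrt{2\pi}\,\theta}{1-\theta},\qquad t=L\log N .
\]

\begin{lemma}\label{lm:posterior}
As a function of $\gamma\in\bbS_L$, we have $p(\gamma\mid y)\propto\rho^{|\gamma|}W_\gamma$, where
\[
 W_\gamma=\int_0^\infty\phi^{\nu-1}e^{-\phi\kappa_2/2}I_\gamma(\phi)\,\d\phi,\qquad
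 I_\gamma(\phi)=\Big(\frac{\phi}{2\pi}\Big)^{\frac{|\gamma|-1}{2}}\int_{K_\gamma}e^{-\phi\|y-v\|^2/2}\,\d v .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

\subsection{High-dimensional Selection Consistency}

The true model is $\gamma^*\in\bbS_L$, and $\ell^*=|\gamma^*|$. Under the true distribution $\P^*$,
\[
 y=m+\epsilon,\qquad m=X\mu^*,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),
\]
where $\sigma>0$ and $\mu^*\in\Delta^{N-1}$ has support $\gamma^*$. Apart from the positive constants $c_\theta,c_\mu,c_M$, every quantity below may depend on $M$.

\begin{enumerate}[label=(A\arabic*)]
\item For some $\lmin\in(0,1]$, we have $\lambda_{\min}(G_{\gamma\cup\gamma^*})\ge M\lmin$ whenever $|\gamma|\le\ell^*$.
\item $\theta/(1-\theta)=N^{-c_\theta L}$.
\item $0<\kappa_1\le M$ and $0\le\kappa_2\le\sigma^2M/2$.
\item $\min_{j\in\gamma^*}\mu_j^*\ge c_\mu\sigma\sqrt{L\log N/(\lmin M)}$.
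\item $L\ge3$ and $M\ge c_M\ell^*L\log N$.
\end{enumerate}

Assumptions (A2), (A3) and (A5) are those of XZ. Assumption (A4) is weaker than theirs, which has $\lmin^2$ in place of $\lmin$ and also requires $\ell^*\le\sqrt{L\log N}$. Their version of (A1) requires $\|X_j\|^2=M$, which we do not need, and imposes the eigenvalue bound on all sets of size at most $L$. It implies ours when $2\ell^*\le L$. For $2\ell^*>L$, Section~\ref{sec:eigen} shows that their printed condition is insufficient, and that the condition used in their proof again implies ours.

Assumptions (A1) and (A4) enter only through the following distance bound.

\begin{lemma}\label{lm:distance}
Assume (A1) and (A4), and let $r=c_\mu\sigma\sqrt t$. For every $\gamma\in\bbS_L$ with $|\gamma|\le\ell^*$,
\[
 \dist(m,K_\gamma)^2\ge r^2\,|\gamma^*\setminus\gamma| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

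Applied to the facets of $K_{\gamma^*}$, it yields a bound on the posterior odds.

\begin{theorem}\label{th:ratio}
Assume (A1) and (A3) to (A5) with $c_\mu,c_M\ge4$. If $\|\epsilon\|^2\le2\sigma^2M$, then for all $\gamma\in\bbS_L$,
\[
 \frac{p(\gamma\mid y)}{p(\gamma^*\mid y)}\le2\rho^{|\gamma|-\ell^*}R_\gamma^{-\nu},
 \qquad\text{where }R_\gamma=\frac{\kappa_2+\dist(y,K_\gamma)^2}{\kappa_2+\|\epsilon\|^2}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
For the numerator, project $y$ onto $K_\gamma$ and extend the Gaussian integral to the affine hull. For the denominator, keep only the ball of radius $r$ about $m$ and pair each point with its reflection in $m$. What remains is the mass of a centered ball, for which Markov's inequality suffices. Appendix~\ref{app:ratio} gives the full argument.
\end{proof}

A second use of Lemma~\ref{lm:distance}, this time to bound $R_\gamma$, gives the main theorem.

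\begin{theorem}\label{th:main}
Assume (A1) to (A5) with $c_\theta\ge83$, $c_\mu\ge5\sqrt{c_\theta}$ and $c_M\ge4c_\theta$. Then
\[
 \P^*\big\{p(\gamma^*\mid y)\ge1-2N^{-L}\big\}\ge1-3N^{-L}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~2 of XZ asserts that $p(\gamma^*\mid y)\ge1-c_3N^{-c_4L}$ with probability at least $1-c_1N^{-c_2}$, for unspecified universal constants. There too, $c_\theta$ is taken large, and $c_\mu,c_M$ are then taken large relative to $c_\theta$. Theorem~\ref{th:main} gives this conclusion with an exceptional probability that also decays exponentially in $L$. Their Theorem~1 follows from ours; see Remark~\ref{rm:ratio} in the Appendix.

\subsection{The Eigenvalue Condition when $2\ell^*>L$}\label{sec:eigen}

The proof of Proposition~S5 in XZ applies the eigenvalue bound, through their Lemma~S4, to $\gamma\cup\gamma^*$ for every underfitted $\gamma\in\bbS_L$, although this union may have more than $L$ elements. If their assumption is read as covering these unions, it implies (A1) for every $\ell^*\le L$, and Theorem~\ref{th:main} applies. If it is read literally, their theorem fails for every pair $(\ell^*,L)$ with $2\ell^*>L$.

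\begin{proposition}\label{prop:example}
Fix $c_\theta,c_\mu,c_M>0$ and integers $\ell^*\le L<2\ell^*$ with $L\ge3$. For every sufficiently large $N$, there is an instance that satisfies the assumptions printed in XZ and has $\P^*\{p(\gamma^*\mid y)>1/2\}\le1/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

Thus Theorem~\ref{th:main} proves the printed statement for all pairs $(\ell^*,L)$ for which it is true, and the intended statement for the remaining pairs.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Selection consistency under the simplex constraint follows from one distance bound, one symmetrization and Markov's inequality. Once Lemmas~\ref{lm:posterior} and~\ref{lm:distance} are in place, the geometry matters only in that the sets $K_\gamma$ are convex and the boundary of the true set consists of smaller models. It may therefore be possible to treat other polyhedral constraints in the same way. We have not addressed the soft constraint of BVS-SS with an unknown variance $\tau$, under which the fitted vector may leave $K_\gamma$.

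\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:theory}}

\subsection{Proofs of Lemmas~\ref{lm:posterior} and~\ref{lm:distance}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:posterior}]
Consider the pyramid with apex $0$ and base $K_\gamma$. By the Cauchy--Schwarz inequality, its height $h$ satisfies
\[
 h^2=\min\{u^\top G_\gamma u\colon\mathsf 1^\top u=1\}=(\mathsf 1^\top G_\gamma^{-1}\mathsf 1)^{-1}.
\]
Its volume equals both $h\vol(K_\gamma)/|\gamma|$ and $(\det G_\gamma)^{1/2}/|\gamma|!$. Hence the fraction in \eqref{eq:prior-gamma} is $\vol(K_\gamma)$. Given $\gamma$, the vector $v=X_\gamma\mu_\gamma$ is uniform on $K_\gamma$, so its density $1/\vol(K_\gamma)$ cancels this fraction. Multiply by \eqref{eq:prior-phi} and by the likelihood, which is proportional to $\phi^{M/2}e^{-\phi\|y-v\|^2/2}$, and integrate over $v$ and $\phi$.
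\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:distance}]
A point of $K_\gamma$ has the form $Xu$ with $u$ supported on $\gamma$. By (A1) and then (A4),
\[
 \|Xu-m\|^2\ge M\lmin\,\|u-\mu^*\|^2\ge M\lmin\sum_{j\in\gamma^*\setminus\gamma}(\mu_j^*)^2\ge r^2|\gamma^*\setminus\gamma|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:ratio}}\label{app:ratio}

Write $S=\kappa_2+\|\epsilon\|^2$, so that $S\le\frac52\sigma^2M$ by (A3). Since $N\ge2$ and $L\ge3$, we have $L\le2t$ and $t>2$. In particular $M>8$ by (A5).

\subsubsection{Upper Bound for Any Model}

Let $q$ be the point of $K_\gamma$ nearest to $y$. For $v\in K_\gamma$, convexity gives $(y-q)^\top(v-q)\le0$, and so $\|y-v\|^2\ge\|y-q\|^2+\|v-q\|^2$. Insert this in $I_\gamma(\phi)$ and extend the integral to the affine hull of $K_\gamma$. A Gaussian density integrates to one, so $I_\gamma(\phi)\le e^{-\phi\dist(y,K_\gamma)^2/2}$. Integration over $\phi$ gives
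\begin{equation}\label{eq:upper}
 W_\gamma\le\Gamma(\nu)\,(SR_\gamma/2)^{-\nu}.
\end{equation}

\subsubsection{Lower Bound for the True Model}

Suppose first that $\ell^*\ge2$. The simplex $K_{\gamma^*}$ contains $m$, and its relative boundary is the union of the facets $K_{\gamma^*\setminus\{j\}}$, $j\in\gamma^*$. By Lemma~\ref{lm:distance}, each facet is at distance at least $r$ from $m$. Hence $m+B\subset K_{\gamma^*}$, where $B$ is the open ball of radius $r$ about $0$ in the $(\ell^*-1)$-dimensional linear space parallel to $K_{\gamma^*}$. Averaging over $z$ and $-z$,
\[
 \int_Be^{-\phi\|\epsilon-z\|^2/2}\,\d z=e^{-\phi\|\epsilon\|^2/2}\int_B\cosh(\phi\,\epsilon^\top z)\,e^{-\phi\|z\|^2/2}\,\d z .
\]
By $\cosh\ge1$ and Markov's inequality,
\[
 e^{\phi\|\epsilon\|^2/2}I_{\gamma^*}(\phi)\ge\P(\chi^2_{\ell^*-1}<\phi r^2)\ge1-\frac{\ell^*-1}{\phi r^2}.
\]
If $\ell^*=1$, then $K_{\gamma^*}=\{m\}$ and both ends of this display equal one. In either case, integration over $\phi$ gives
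\begin{equation}\label{eq:lower}
 W_{\gamma^*}\ge\Gamma(\nu)(S/2)^{-\nu}\Big\{1-\frac{\ell^*-1}{r^2}\cdot\frac{S}{2\nu-2}\Big\}\ge\frac12\,\Gamma(\nu)(S/2)^{-\nu},
\end{equation}
because
\[
 \frac{\ell^*-1}{r^2}\le\frac{2t}{16\sigma^2t}=\frac1{8\sigma^2},\qquad
 \frac{S}{2\nu-2}\le\frac{5\sigma^2M}{2(M-2)}\le4\sigma^2 .
\]
Dividing \eqref{eq:upper} by \eqref{eq:lower} and using Lemma~\ref{lm:posterior} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Every model is the range of a map from $\{1,\dots,L\}$ to $\{1,\dots,N\}$, so $|\bbS_L|\le N^L=e^t$. It therefore suffices to show that, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:goal}
 \frac{p(\gamma\mid y)}{p(\gamma^*\mid y)}\le2e^{-2t}\qquad\text{for all }\gamma\in\bbS_L\setminus\{\gamma^*\}.
\end{equation}
Indeed, summing over $\gamma$ then gives $1-p(\gamma^*\mid y)\le2e^{-t}$. By (A2), (A3) and $\sqrt{2\pi}<e^t$, we have
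\[
 e^{-c_\theta t}\le\rho\le e^{(1-c_\theta)t}<1,\qquad M/2\le\nu\le M .
\]

\subsubsection{A High-probability Event}

Let $P_\gamma$ be the orthogonal projection onto the span of $\{X_j-m\colon j\in\gamma\}$. This space contains $K_\gamma-m$ and has dimension at most $L$. Let $E$ be the event that
\[
 \tfrac12\sigma^2M\le\|\epsilon\|^2\le2\sigma^2M\qquad\text{and}\qquad\max_{\gamma\in\bbS_L}\|P_\gamma\epsilon\|^2\le10\sigma^2t .
\]
Markov's inequality and the identity $\mathbb E\,e^{s\chi_k^2}=(1-2s)^{-k/2}$, at $s=1/4$ and $s=-1/2$, give
\begin{equation}\label{eq:chi}
 \P(\chi_k^2>x)\le2^{k/2}e^{-x/4},\qquad\P(\chi_k^2<x)\le2^{-k/2}e^{x/2}.
\end{equation}
Hence
\[
 \P^*(E^c)\le(\sqrt e/2)^{M/2}+(2/e)^{M/2}+e^t\,2^{L/2}e^{-5t/2}\le3e^{-t},
\]
since each of the first two terms is at most $e^{-M/11}\le e^{-t}$, and $2^L\le e^t$.

Assume from now on that $E$ occurs. Then Theorem~\ref{th:ratio} applies, and $S=\kappa_2+\|\epsilon\|^2$ lies between $\frac12\sigma^2M$ and $\frac52\sigma^2M$. For $v\in K_\gamma$, the inequality $2ab\le2a^2+b^2/2$ gives
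\[
 \|y-v\|^2-\|\epsilon\|^2=\|v-m\|^2-2(P_\gamma\epsilon)^\top(v-m)\ge\tfrac12\|v-m\|^2-20\sigma^2t .
\]
Minimizing over $v$, we obtain
\begin{equation}\label{eq:R}
 R_\gamma\ge1+\frac{\frac12\dist(m,K_\gamma)^2-20\sigma^2t}{S}.
\end{equation}

\subsubsection{Bound for Large Models}

Let $|\gamma|>\ell^*$. Dropping the distance from \eqref{eq:R} gives $R_\gamma\ge1-40t/M\ge e^{-80t/M}$, where we used $M\ge80t$ and $1-x\ge e^{-2x}$ on $[0,1/2]$. By Theorem~\ref{th:ratio} and $\nu\le M$,
\[
 \frac{p(\gamma\mid y)}{p(\gamma^*\mid y)}\le2\rho\,e^{80t}\le2e^{(81-c_\theta)t}\le2e^{-2t}.
\]

\subsubsection{Bound for Small Models}

Let $|\gamma|\le\ell^*$ and $\gamma\ne\gamma^*$. Then $k=|\gamma^*\setminus\gamma|$ satisfies $1\le k\le\ell^*$ and $\ell^*-|\gamma|\le k$. By Lemma~\ref{lm:distance}, the numerator in \eqref{eq:R} is at least $(c_\mu^2/2-20)\sigma^2kt\ge10c_\theta\sigma^2kt$. Thus
\[
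 R_\gamma\ge1+4c_\theta kt/M\ge2^{4c_\theta kt/M},
\]
because $4c_\theta kt\le M$ by (A5) and $1+x\ge2^x$ on $[0,1]$. By Theorem~\ref{th:ratio} and $\nu\ge M/2$,
\[
 \frac{p(\gamma\mid y)}{p(\gamma^*\mid y)}\le2\rho^{-k}\,4^{-c_\theta kt}\le2(e/4)^{c_\theta kt}\le2e^{-2t}.
\]
This establishes \eqref{eq:goal} and completes the proof.\qed

\begin{remark}\label{rm:ratio}
Theorem~1 of XZ, which assumes $c_\mu\ge6$ and $c_M\ge4$, is the bound of our Theorem~\ref{th:ratio} with the factor $2$ replaced by $3$ and $R_\gamma$ replaced by
\[
 \frac{\kappa_2+\mathrm{RSS}_\gamma}{\kappa_2+\mathrm{RSS}_{\gamma^*}+\sigma^2\ell^*\log N},
\]
where $\mathrm{RSS}_\gamma$ is the squared distance from $y$ to the column space of $X_\gamma$. Now $\mathrm{RSS}_\gamma\le\dist(y,K_\gamma)^2$, and $\|\epsilon\|^2-\mathrm{RSS}_{\gamma^*}\sim\sigma^2\chi^2_{\ell^*}$. By \eqref{eq:chi} and $M\ge12\log N$, their bound therefore follows from ours with probability at least $1-\sqrt2N^{-1/4}-N^{-1}$. Appendix~\ref{app:ratio} uses (A1) only for $\gamma\subset\gamma^*$, so here their printed assumptions suffice for every $\ell^*\le L$.
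\end{remark}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Write $\ell=\ell^*$. Take $N\ge2\ell$ with $L\log N\ge\ell^2$, and let $M\ge N$. Let $e_1,\dots,e_M$ be the standard basis of $\bbR^M$, and identify $\bbR^N$ with the span of its first $N$ vectors. Define
\[
 w=\frac1\ell\sum_{i=1}^{\ell}(e_i-e_{\ell+i}),\qquad
 X_j=\begin{cases}\sqrt M\,(e_j+w),&\ell<j\le2\ell,\\ \sqrt M\,e_j,&\text{otherwise.}\end{cases}
\]
Since $\|w\|^2=2/\ell$ and $e_j^\top w=-1/\ell$ for $\ell<j\le2\ell$, all columns have squared norm $M$. The formula $Xu=\sqrt M\,(u+w\sum_{\ell<j\le2\ell}u_j)$ shows that the null space of $X$ is spanned by $w$, which has $2\ell>L$ nonzero entries. The matrices $G_\gamma/M$, $\gamma\in\bbS_L$, are thus positive definite. They do not depend on $M$, so the printed eigenvalue condition holds with some $\lmin\in(0,1]$ that does not depend on $M$.

Set $\sigma=\kappa_1=\kappa_2=1$ and choose $\theta$ by (A2). Let $\mu^*$ put weight $1/\ell$ on each element either of $\{1,\dots,\ell\}$ or of $\{\ell+1,\dots,2\ell\}$. For large $M$, both choices satisfy all the printed assumptions. They differ by $w$, so they induce the same distribution of $y$. The two supports cannot simultaneously have posterior probability above $1/2$. For at least one of the two choices, therefore, $\P^*\{p(\gamma^*\mid y)>1/2\}\le1/2$.\qed

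\end{document}
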